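\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Multi-Unit Combinatorial Auctions: The Asymptotically Exact\\
Linear Programming Ratio for Every Supply Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auction offers $k_j$ units of commodity $j$, for $j=1,\dots,n$, and $k$
units in all. For single-minded bidders, Gonen and Lehmann approximate the best
allocation within $\sqrt k$ and show that no greedy ranking of the bids does
better. We give a deterministic polynomial-time algorithm, which also handles
exclusive bids, with ratio $(1+o(1))\rho$ as $n$ grows. Here $\rho$ is an
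explicit function of the supplies, at most $n$ and at most
$\sqrt{\sum_j k_j^2/(2k_j-1)}$. For every supply vector, $(1+o(1))\rho$ is also
the integrality gap of the linear program we round, which is the usual
relaxation with one more inequality per commodity. If no supply exceeds
$\sqrt k/2^{(\log\log k)^2}$, the ratio is asymptotically optimal, leading
constant included, among all protocols for general valuations that use
polynomial communication.
\end{abstract}

\noindent\textbf{Keywords:} Combinatorial Auctions, Integrality Gap,
Communication Complexity

\section{Auctions with many units of each commodity}
\label{sec:intro}
A seller of bandwidth, freight capacity or machine time holds several
commodities, each in many identical units, and faces buyers who value
combinations of them. Finding the best allocation is hard. This leads to two
questions:
\begin{itemize}
\item how much of the optimal value an efficient method can guarantee, and
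\item how this guarantee depends on the quantities for sale.
\end{itemize}

There are $n$ commodities and $m$ bidders. The \emph{supply} of commodity $j$ is
a positive integer $k_j$, and $k=\sum_jk_j$. A bid $b$ belongs to one bidder,
requests $q(b,j)\in\{0,\dots,k_j\}$ units of each commodity $j$, and offers a
rational price $p(b)\ge0$. An \emph{allocation} is a set of bids, at most one
per bidder, whose requests fit together within the supplies. Its value is the
sum of its prices. A bidder with only one bid is \emph{single-minded}. A bidder
with a \emph{general valuation} keeps a private list of bids, which may be
exponentially long. Logarithms are in base two.

For single-minded bidders, Gonen and Lehmann~\cite{GL} proved that a greedy
algorithm achieves the ratio $\sqrt k$, extending the single-unit result
of~\cite{LOS}. They also proved that, whatever the supplies, no greedy algorithm
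that ranks each bid on its own does better. A basic solution of the linear
relaxation gives the incomparable ratio $n+1$. Ratios in terms of the sparsity
of the requests are obtained in~\cite{BKNS,CQT}. For general valuations and
single units, Nisan~\cite{Nisan} showed that polynomial communication suffices
for the ratio $O(\sqrt k)$ and does not suffice for $k^{1/2-\eps}$.

We show that a commodity with $k_j$ units should count for at most
$k_j^2/(2k_j-1)$ under the square root, and for much less when its supply is
very large. Section~\ref{sec:bound} defines the resulting quantity $\rho$.
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:alg} gives an
algorithm with ratio $(1+o(1))\rho$ as $n\to\infty$. Together they determine,
for every supply vector and up to a factor $1+o(1)$, how far our Linear
Programming bound can be from the optimum. The power of such bounds was left
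as a question in~\cite{GL}. When all supplies are at most
$\sqrt k/2^{(\log\log k)^2}$, they also determine the best ratio attainable with
polynomial communication.

\section{Bounding the optimal value}
\label{sec:bound}
\subsection{The linear program}
\label{sec:lp}
We maximize $\sum_bp(b)x_b$ over $x\ge0$ subject to
\begin{equation}
\label{eq:lp}
\sum_{b\text{ of bidder }i}x_b\le1,\qquad
\sum_bq(b,j)x_b\le k_j,\qquad
\sum_{b:\,q(b,j)>k_j/2}x_b\le1
\end{equation}
for all bidders $i$ and commodities $j$. The first two families form the usual
relaxation. The third holds for allocations because two winners cannot both take
more than half of a commodity.

The dual has $m+2n$ variables. To separate it, one posts for each commodity a
unit price and a surcharge for taking more than half of the supply, and asks
each bidder for his most profitable bid. Hence, even for general valuations, the
ellipsoid method~\cite{GLS} finds an optimal $x$ with polynomially many nonzero
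entries. The communication is polynomial in $m$, $n$, $\log k$ and the length of
the prices. This use of the dual is taken from~\cite{NS}.

\subsection{The ratio attached to a supply vector}
Put
\[
\gamma(B)=\frac{B^2}{2B-1},\qquad \gamma_j=\gamma(k_j),\qquad
\Gamma=\sum_j\gamma_j,
\]
so that $\max(1,k_j/2)\le\gamma_j\le k_j$. For $\alpha\in[0,1]^n$ and a set $S$
of commodities, define
\begin{equation}
\label{eq:rho}
\phi(\alpha,S)=\sum_{j\in S}\alpha_j+
\sqrt{\sum_{j\notin S}4\gamma_j\alpha_j(1-\alpha_j)},
\qquad
\rho=\max_\alpha\min_S\phi(\alpha,S).
\end{equation}
One may think of $\alpha_j$ as the share of commodity $j$ that a fractional
solution gives to bids requesting all of it. For each commodity, a rounding
algorithm either discards these bids or pays for their conflicts with the others.

We shall use three simple facts. First, for every $S$,
\begin{equation}
\label{eq:above}
\rho\le|S|+\sqrt{\textstyle\sum_{j\notin S}\gamma_j};
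\qquad\text{in particular}\quad \rho\le n,\quad
\rho\le\sqrt\Gamma\le\sqrt k .
\end{equation}
Secondly, take all $\alpha_j=1/2$ and note that $s/2+\sqrt{(h-s)g}$ is concave
in $s$. It follows that
\begin{equation}
\label{eq:below}
\rho\ge\min\bigl(h/2,\sqrt{hg}\bigr)
\quad\text{if $h$ commodities have $\gamma_j\ge g$};
\qquad\text{in particular}\quad\rho\ge\sqrt n/2 .
\end{equation}
Thirdly, for rational $\alpha$ a minimizing $S$ can be found in polynomial time.
Indeed $\sqrt G=\inf_{\tau>0}(\tau+G/(4\tau))$, and for fixed $\tau$ it is best
to put $j$ in $S$ exactly when $\gamma_j(1-\alpha_j)\ge\tau$. So only $n+1$ sets
need to be tried.

\subsection{Examples}
Let all supplies equal $B$. The function $\min_S\phi(\alpha,S)$ is concave and
symmetric, so we may take all $\alpha_j$ equal. Then $\phi$ is concave in $|S|$,
so only $|S|=0$ and $|S|=n$ matter. This gives
\[
\rho=\sqrt{n\gamma(B)}\quad\text{if }4\gamma(B)\le n,\qquad
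\rho=\frac{4n\gamma(B)}{n+4\gamma(B)}\quad\text{otherwise.}
\]
The table compares $\rho$ with the two ratios of Section~\ref{sec:intro},
ignoring factors $1+o(1)$.
\begin{center}
\begin{tabular}{lcc}
supplies & $\min(\sqrt k,n+1)$ & $\rho$\\ \hline
all $1$ & $\sqrt n$ & $\sqrt n$\\
all $2$ & $\sqrt{2n}$ & $\sqrt{4n/3}$\\
all $B$, with $B\to\infty$ and $B\le n/2$ & $\sqrt{nB}$ & $\sqrt{nB/2}$\\
all $n$ & $n$ & $2n/3$\\
$\lfloor\sqrt n\rfloor$ supplies $n^2$, the others $1$ & $n$ & at most $2\sqrt n$
\end{tabular}
\end{center}

\section{Theoretical considerations: three lower bounds}
\label{sec:lower}
All three constructions use one kind of conflict, familiar from packing
problems~\cite{BKNS,CQT}: one bid takes the whole of a commodity and another
wants a unit of it.

\subsection{Independent sets}
Our first result is an easy adaptation of the standard reductions.

\begin{theorem}
\label{th:np}
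For every supply vector and every graph with $L\le2\rho/3$ vertices, one can
construct in polynomial time an auction with these supplies, and one
single-minded bid of price $1$ per vertex, whose allocations are exactly the
independent sets.
\end{theorem}
\begin{proof}
We form $L$ disjoint sets of commodities, called stocks, with at least $L$ units
each. Each of the $h$ commodities of supply at least $L$ is a stock by itself.
Group the others greedily into stocks of at least $L$ and fewer than $2L$ units.
If this gave fewer than $L$ stocks in all, the other commodities would have
fewer than $2L(L-h)$ units. Then \eqref{eq:above} would give
$\rho<h+\sqrt{2L(L-h)}\le3L/2$, a contradiction.

Vertex $a$ requests all of the $a$-th stock, and the $a$-th unit in the stock of
each neighbor. Adjacent vertices conflict. The vertices of an independent set
request disjoint sets of units.
\end{proof}
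Approximating the largest independent set in an $L$-vertex graph within
$L^{1-\eps}$ is NP-hard~\cite{Zuck}. The next two bounds are unconditional and
give the leading constant.

\subsection{The gap of the linear program}
A \emph{market} is a pair of disjoint sets of players, its \emph{centers} and
its \emph{leaves}. It \emph{joins} two players, possibly equal, if it contains
both and at least one is a center.

\begin{lemma}
\label{le:markets}
Let $B\ge1$ be an integer and $c$ a prime. On $(2B-1)c^2$ players there are
$(2B-1)c(c+1)$ markets, each with $c$ centers and at most $(B-1)c$ leaves, such
that every two players are joined.
\end{lemma}
\begin{proof}
Arrange the players in $2B-1$ copies of the plane $\F_c^2$, indexed cyclically.
For plane $s$, split the players of planes $s+1,\dots,s+B-1$ into $c+1$ chunks
of size at most $(B-1)c$, one for each direction. Each line of plane $s$ gives a
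market: its points are the centers and the chunk of its direction forms the
leaves. Two players of one plane lie on a common line. For players of different
planes, one of them is in a chunk of the other's plane, and the lines of that
direction cover this plane.
\end{proof}

\begin{theorem}
\label{th:gap}
For every $\eps>0$ there is $n_0$ with the following property. For every supply
vector with $n\ge n_0$ there is an auction with single-minded bidders and unit
prices whose optimum is $1$, while the value of \eqref{eq:lp} is at least
$(1-\eps)\rho$.
\end{theorem}
For single units this is the classical example of the projective plane. The use
of abundant commodities below is modeled on Landau's theorem on
tournaments~\cite{Landau} and on star decompositions of complete
graphs~\cite{LS}. The difficulty is to combine the two without waste.

\begin{proof}
We obtain $(1-3\eps)\rho$ for any fixed $\eps\le1/4$. By \eqref{eq:below} we may
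assume that $\rho$ is large in terms of $\eps$.

\emph{A covering problem.}
Let $\Omega$ be an interval. All its subsets below are finite unions of
intervals, and $|\cdot|$ is their length, or \emph{mass}. We shall give each
commodity a center set $C_j\subseteq\Omega$ and a leaf set $F_j\subseteq\Omega$,
possibly empty, with
\begin{equation}
\label{eq:budget}
k_j|C_j|+|F_j|\le k_j .
\end{equation}
Every two points of $\Omega$, possibly equal, will be \emph{joined}: for some
$j$, one is in $C_j$ and the other in $C_j\cup F_j$.

This is enough. Associate with a point the bundle that takes all of commodity
$j$ if the point is in $C_j$, and one unit if it is in $F_j\setminus C_j$.
Create one bidder for each bundle that occurs, and let $x_b$ be the mass of the
points with that bundle. Any two bids conflict, so the optimum is $1$. The
supply constraints follow from \eqref{eq:budget}. Every bid takes all of some
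commodity, and a bid taking more than half of a commodity takes all of it. So
the supply constraints imply the other constraints of \eqref{eq:lp}. The value
of $x$ is $|\Omega|$.

Let $A=1/\eps$, fix a prime $r\ge3/\eps^2$, and put
\[
D=r+1,\qquad W=r^2(A+2),\qquad t=\lfloor(1-\eps)\rho/W\rfloor-3 .
\]
We let $\Omega$ consist of \emph{cells} $(i,z)$ of mass $A$, for $1\le i\le t$
and $z\in\F_r^2$. The cells with a given $i$ form \emph{group} $i$. For large
$\rho$ we have $(1-3\eps)\rho\le|\Omega|=tr^2A\le\rho$.

\emph{Shelves.}
Call a commodity \emph{scarce} if $k_j\le1/\eps$, and \emph{abundant} otherwise.
Let $\Gamma_0$ be the sum of $\gamma_j$ over the scarce ones, and
$\Gamma_1=\max(0,\Gamma_0-\eps^2\rho^2)$. Let $\alpha$ attain the maximum in
\eqref{eq:rho}. Sort the abundant commodities by decreasing
$d_j=k_j(1-\alpha_j)$ and give them consecutive half-open intervals of lengths
$\alpha_j$ in $[0,\infty)$, starting at $0$. Let $d(u)$ equal $d_j$ on the
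interval of $j$, and $0$ after the last interval.

For $u\ge0$, let $S$ consist of the abundant commodities whose intervals start
before $u$. An abundant commodity has $4\gamma_j\le2k_j/(1-\eps)$, so
\[
\rho\le\phi(\alpha,S)\le u+1+\eps\rho+
\sqrt{\frac{\Gamma_1+2\int_u^\infty d}{1-\eps}} .
\]
Take $u=(h+1)W$ with $0\le h\le t$. Since $d$ is nonincreasing,
\[
\Gamma_1+2W\sum_{s>h}d(sW)\ge(1-\eps)W^2(t-h+1)^2 .
\]
Put $\ell_s=d(sW)/(rA)$ for $s\ge1$, and $\Delta=\Gamma_1/(2WrA)$. Since
$(1-\eps)W/(rA)=(1-\eps)(1+2\eps)r\ge D$, we get
\begin{equation}
\label{eq:tail}
\Delta+\sum_{s>h}\ell_s\ge\frac D2(t-h+1)^2\qquad(0\le h\le t).
\end{equation}
If $\ell_s>0$, call $[(s-1)W,sW)$ \emph{shelf} $s$. Cut it into $r^2$ pieces of
length $A+2$. The commodities whose intervals lie within one piece form a
\emph{batch}. A batch has $\sum\alpha_j\ge A$, and its members have
$d_j\ge rA\ell_s$. It can therefore join all points of a cell to all points of
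any set of mass at most $rA\ell_s$. To do so, partition the cell into center
sets with $|C_j|\le\alpha_j$ and use the given set as the common leaf set.
This respects \eqref{eq:budget}.

\emph{Giving shelves to groups.}
For $s=1,2,\dots$, give shelf $s$ to a group of least current load, where the
load $\lambda_i$ of group $i$ is the sum of $\ell_s$ over its shelves. Each cell
of that group receives one batch. In the end each cell of group $i$ can be
joined to any set of mass at most $rA\lambda_i$.

Let $\mu$ be the least final load and $T_\sigma$ the sum of the $\sigma$ least
loads. A group with two or more shelves has load at most $2\mu$: its last shelf
arrived when its load was at most $\mu$, and was no larger than that load. Let
$\sigma_0$ be the number of groups of load at most $2\mu$. If
$\sigma\ge\sigma_0$, the $t-\sigma$ most loaded groups have one shelf each, so
\eqref{eq:tail} gives $T_\sigma+\Delta\ge\frac D2(\sigma+1)^2$. If
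$1\le\sigma\le\sigma_0$, then
$T_{\sigma_0}-T_\sigma\le2\mu(\sigma_0-\sigma)\le2(\sigma_0-\sigma)T_\sigma/\sigma$.
Hence
\[
T_\sigma+\Delta\ge\frac{\sigma}{2\sigma_0-\sigma}(T_{\sigma_0}+\Delta)
\ge\frac D2\cdot\frac{\sigma(\sigma_0+1)^2}{2\sigma_0-\sigma}
\ge\frac D2\sigma(\sigma+2).
\]
As $D\ge2$, every set $U$ of groups satisfies
\begin{equation}
\label{eq:hall}
\Delta+\sum_{i\in U}\lfloor\lambda_i\rfloor\ge D\binom{|U|+1}2 .
\end{equation}

\emph{Tasks.}
Give each unordered pair $\{i,i'\}$ of groups, including $i=i'$, a list of $D$
tasks. A task may be done by either member of its pair, and group $i$ may do at
most $\lfloor\lambda_i\rfloor$ tasks. By \eqref{eq:hall} and the deficiency form
of Hall's theorem, some assignment leaves at most $\Delta$ tasks undone. Among
such assignments choose one minimizing $\sum H_{ii'}^2$, where $H_{ii'}$ counts
the undone tasks of the pair. Let $w_i=\max_{i'}H_{ii'}$. If group $i$ does a
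task of $\{i,i'\}$, then $H_{ii'}\ge w_i-1$. Otherwise it could switch to a pair
attaining $w_i$ and lower the sum of squares. If no task of the pair is done,
then $H_{ii'}=D$. In both cases
\begin{equation}
\label{eq:nested}
H_{ii'}\le\min(w_i,w_{i'})\le H_{ii'}+1 .
\end{equation}

Number the directions of $\F_r^2$ from $1$ to $D$. Identify the tasks of each
pair with the directions, the undone tasks coming first. If group $i$ does task
$\delta$ of $\{i,i'\}$, join each cell $(i,z)$ to the $r$ cells $(i',z')$ with
$z'$ on the line of direction $\delta$ through $z$. These have mass $rA$, so the
batches suffice for all tasks done.

For each direction $\delta$ and each line of that direction, call the union of
the cells $(i,z)$ with $w_i\ge\delta$ and $z$ on the line a \emph{block}. By
\eqref{eq:nested}, two points not yet joined lie in a common block. If
$\Gamma_1=0$, all blocks are empty and we are done. Assume then that
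$\Gamma_0=\Gamma_1+\eps^2\rho^2$. There are $rD$ blocks, each of mass at most
$\rho/r$. The sum of their squared masses is
\[
r^3A^2\sum_{i=1}^t\sum_{i'=1}^t\min(w_i,w_{i'})
\le r^3A^2(2\Delta+t^2)\le\Gamma_1+\rho^2/r .
\]

\emph{Covering the blocks.}
Consider a block of mass $M$ and a supply $B\le1/\eps$. Let $c$ be the least
prime with $c\ge M/B$. Cut the block into $(2B-1)c^2$ equal parts, each of mass
at most $B/((2B-1)c)$, and take them as the players of Lemma~\ref{le:markets}.
Use one commodity of supply $B$ for each market. Then \eqref{eq:budget} holds
and all pairs in the block are joined. The total weight $\sum\gamma_j$ of these
commodities is $B^2c(c+1)$, which is $M^2+o(\rho^2)$ by the prime number theorem.

Treat the blocks in turn, each time using any scarce supply of which enough
commodities remain. If at some point there were none, each of the at most
$1/\eps$ scarce supplies would have remaining weight at most
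$\rho^2/r^2+o(\rho^2)$. This would give
\[
\Gamma_0\le\Gamma_1+\rho^2/r+\rho^2/(\eps r^2)+o(\rho^2)<\Gamma_1+\eps^2\rho^2,
\]
a contradiction. So all pairs of points are joined.
\end{proof}

\subsection{Communication}
We now allow any randomized protocol in which the bidders write on a common
blackboard, whose contents determine the bundle of each bidder. Its cost is the
worst-case number of bits written. Its ratio is measured by the expected value
obtained.

\begin{theorem}
\label{th:comm}
For every $\eps>0$ there is $k_0$ with the following property. Suppose that
$k\ge k_0$ and
\[
\Lambda:=\frac{\sqrt k}{\max_jk_j}\ge2^{(\log\log k)^2}.
\]
Then every protocol for general valuations with ratio $(1-\eps)\sqrt\Gamma$
costs at least $2^{\Lambda^{1/(10\log\log\Lambda)}}$ bits, which is
superpolynomial in $k$. This holds even with at most $\sqrt\Gamma$ bidders and
unit prices.
\end{theorem}

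The reduction from set disjointness is Nisan's~\cite{Nisan}. He uses random
partitions, which lose a logarithmic factor. We use the markets of
Lemma~\ref{le:markets} together with covering arrays. The constructions
of~\cite{GKV,AA} are efficient when the number of rows is much larger than the
square of the alphabet size. We need about that many rows and no more, so we
prove the required statement. The passage from differences to arrays at the end
of the proof is standard; see~\cite{AA}.

\begin{lemma}
\label{le:array}
Let $\Phi(v)=2^{v^{1/(3\log\log v)}}$. As $v\to\infty$, there are arrays over $v$
symbols with at most $(1+o(1))v^2$ rows and at least $\Phi(v)$ columns, in which
any two columns show every ordered pair of distinct symbols in some row.
\end{lemma}
\begin{proof}
Let $r$ be a prime and $\F=\F_r$. A \emph{$(w,g)$-cover} is a family of linear
maps $M:\F^w\to\F^g$ such that for all nonzero $\lambda\in\F^w$ and $y\in\F^g$
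some $M$ has $M\lambda=y$. The multiplications in $\F_{r^3}$ form a
$(3,3)$-cover of size $r^3$. We claim that a $(w,g)$-cover with $g\ge3$ yields a
$(2w,g+1)$-cover at most $r+2$ times as large.

Write $\F^g=\F\oplus K$ and $\F^{g+1}=\F^2\oplus K$, with $K=\F_{r^{g-1}}$. Fix
$\theta\in K\setminus\F$. For $a,b\in\F$ define
\[
J_{a,b}(s,e)=\bigl(as,\,bs,\,(a+b\theta)e\bigr),
\qquad\text{so that}\quad J_{a,b}=aJ_{1,0}+bJ_{0,1}.
\]
Let $(a,b)$ run over one nonzero vector from each of the $r+1$ directions of
$\F^2$. The image of $J_{a,b}$ is $\F\cdot(a,b)\oplus K$, so these images cover
$\F^{g+1}$. For each old map $M$ take the $r+2$ maps
\[
(\lambda,\mu)\mapsto J_{a,b}M(b\lambda-a\mu)
\qquad\text{and}\qquad
(\lambda,\mu)\mapsto J_{1,0}M\lambda+J_{0,1}M\mu .
\]
Let $(\lambda,\mu)\ne0$ and $y=J_{a,b}z\ne0$. If $b\lambda-a\mu\ne0$, some $M$
sends this vector to $z$, and a map of the first kind gives $y$. Otherwise
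$(\lambda,\mu)=(a\nu,b\nu)$ with $\nu\ne0$. Some $M$ sends $\nu$ to $z$, and the
map of the second kind gives $aJ_{1,0}z+bJ_{0,1}z=y$. This proves the claim.

Thus for $g\ge3$ there is a $(3\cdot2^{g-3},g)$-cover of size at most
$(r+2)^g$. Make an array with rows $(M,z)$, $z\in\F^g$, columns $\lambda$, and
entries $z+M\lambda$. Distinct symbols $y,y'$ appear in distinct columns
$\lambda,\lambda'$ at a row with $M(\lambda-\lambda')=y-y'$ and $z=y-M\lambda$.

Take $g=\lfloor\log v/(3\log\log v)\rfloor$ and $\xi=v^{1/g}\ge\log^3v$. For
large $\xi$ there is a prime $r\in[\xi,\xi+\xi^{0.6}]$~\cite{BHP}. Then
$v\le r^g\le(r+2)^g=(1+o(1))v$. The number of columns is
$r^{3\cdot2^{g-3}}\ge2^{2^{g+1}}\ge\Phi(v)$. Keep $v$ symbols and replace the
others by any of these.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:comm}]
We treat the ratio $(1-3\eps)\sqrt\Gamma$ for small fixed $\eps$. An
\emph{$(L,N)$-system} is a family of bundles $q^{a,\lambda}$, for players
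$1\le a\le L$ and labels $1\le\lambda\le N$, such that:
\begin{enumerate}
\item for each label, the $L$ bundles fit together within the supplies;
\item if $a\ne a'$ and $\lambda\ne\lambda'$, then $q^{a,\lambda}$ and
$q^{a',\lambda'}$ do not fit together.
\end{enumerate}

\emph{Similar supplies.}
Suppose that $L/B$ is large in terms of $\eps$ and $N\le\Phi(\sqrt{L/(2B)})$. We
claim that any $(1+\eps)L^2/\gamma(B)$ or more commodities with supplies at
least $B$ carry an $(L,N)$-system. Apply Lemma~\ref{le:markets} with the least
prime $c\ge\sqrt{L/(2B-1)}$, and put $v=c+\lceil(B-1)c/B\rceil$. In each market,
split the leaves into $v-c$ packs of size at most $B$. Use the centers and the
packs as the $v$ symbols of Lemma~\ref{le:array}, and reserve one commodity for
each row. Under label $\lambda$, look at the entry of that row in column
$\lambda$. If it is a center, he gets the whole commodity. If it is a pack, each
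member gets one unit.

Property 1 is clear. Two distinct players joined by a market belong to distinct
symbols, one of them a center, and this gives property 2. Surplus players are
dropped. As $L/B\to\infty$, the number of commodities used is at most
\[
(1+o(1))(2B-1)c^2v^2=(1+o(1))\frac{(2B-1)^3c^4}{B^2}
=(1+o(1))\frac{L^2}{\gamma(B)},
\]
uniformly in $B$. This proves the claim.

\emph{Mixed supplies.}
Choose a prime $t\in[\log k,2\log k]$ and let $W=(1-\eps)\Gamma/(t^2+t)$. Divide
the commodities into $O(\eps^{-1}\log k)=o(t^2)$ classes, within each of which
the weights $\gamma_j$ differ by a factor of at most $1+\eps$. Each weight is at
most $\sqrt k=o(W)$. Greedy grouping within the classes therefore gives $t^2+t$
disjoint lots, each of weight at least $W$. A lot with least supply $B$ has at
least $W/((1+\eps)\gamma(B))$ commodities. Put
\[
u=\Bigl\lfloor\frac{\sqrt W}{(1+\eps)t}\Bigr\rfloor,\qquad
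N=\lfloor\Phi(\Lambda^{1/3})\rfloor .
\]
We have $tu/(2B)=\Omega(\Lambda/\log k)$, which exceeds $\Lambda^{2/3}$. So each
lot carries a $(tu,N)$-system.

Place $u$ players at each point of $\F_t^2$. To each of the $t^2+t$ lines assign
a lot, with its system on the $tu$ players of the line. A player's bundle under
a label is the sum of his bundles in all lots. Any two players share a line, so
this is an $(L,N)$-system with $L=t^2u$. For large $k$,
$(1-2\eps)\sqrt\Gamma\le L\le\sqrt\Gamma$.

\emph{The reduction.}
Let $L$ players hold sets $X_a\subseteq\{1,\dots,N\}$ that either are pairwise
disjoint or have a common element. Telling these cases apart with error at most
$1/3$ takes $\Omega(N/(L\log L))$ bits on a blackboard~\cite{CKS}. Let player
$a$ bid $1$ for each $q^{a,\lambda}$ with $\lambda\in X_a$. The optimum is at
most $1$ in the first case and is $L$ in the second. In the second case the
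protocol obtains expected value at least $1+\eps$, so it satisfies two or more
bidders with probability at least $\eps/L$. Run it $O(L/\eps)$ times, letting
each bidder announce after each run whether he is satisfied. This tells the
cases apart, so one run costs $\Omega(\eps N/(L^2\log L))-L$ bits. Finally,
$\log N\ge\Lambda^{1/(9\log\log\Lambda)}-1$, and the assumption on $\Lambda$
gives $\Lambda^{1/(10\log\log\Lambda)}=(\log k)^{\omega(1)}$. The bound follows.
\end{proof}

\section{Choosing the winning bids}
\label{sec:alg}
We turn to the positive result. The function $\gamma$ enters as a bound on the
amount of conflict that one commodity can cause.

\begin{lemma}
\label{le:pairs}
Let $\mu_1,\dots,\mu_B\ge0$ satisfy $\sum_aa\mu_a\le B$ and
$\beta:=\sum_{a>B/2}\mu_a\le1$. Then
$\Pi:=\sum_{a+a'>B}\mu_a\mu_{a'}\le\gamma(B)$, the sum being over ordered pairs.
\end{lemma}
\begin{proof}
The case $B=1$ is clear, so let $B\ge2$. For $1\le s\le B/2$ put
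$\beta_s=\sum_{a\ge B+1-s}\mu_a\le\beta$. Then
$\Pi=\beta^2+2\sum_{s\le B/2}\mu_s\beta_s$. Fix $s$ maximizing $\beta_s/s$, and
let $z=\beta_s$ and $h=\lfloor B/2\rfloor+1$. The indices above $B/2$ contribute
at least $z(B+1-s)+(\beta-z)h$ to $\sum a\mu_a$. Therefore
\[
\Pi\le f(\beta):=\beta^2+\frac{2z}s\bigl(B-z(B+1-s)-(\beta-z)h\bigr).
\]
The function $f$ is convex and $z\le\beta\le1$. At the left end,
\[
f(z)=\frac{2Bz-(2B+2-3s)z^2}{s}\le\frac{B^2}{s(2B+2-3s)}\le\gamma(B).
\]
The last step holds because the denominator is concave in $s$, equals $2B-1$ at
$s=1$, and equals $B^2/4+B\ge2B-1$ at $s=B/2$.

Let $g=B-h\le(B-1)/2$, so that $s\le g+1$. If $s=g+1$, then $\beta=z$ and we are
done. Otherwise $s(g+1-s)\ge g\ge1$, and at the right end
\[
f(1)=1+\frac{2z}s\bigl(g-z(g+1-s)\bigr)\le1+\frac{g^2}{2s(g+1-s)}
\le\frac{B+3}4\le\frac{2B+1}4\le\gamma(B).\qedhere
\]
\end{proof}
The example $B=3$, $\mu_2=3/2$ shows that the condition $\beta\le1$ is needed.
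This is why \eqref{eq:lp} has a third family of constraints.

\begin{theorem}
\label{th:alg}
A deterministic polynomial-time algorithm turns any feasible solution of
\eqref{eq:lp} of value $V$, given by its nonzero entries, into an allocation of
value at least
\[
\frac{V}{(1+O(n^{-1/10}))\,\rho}.
\]
The implied constant is absolute.
\end{theorem}
The proof uses the random ordering of Caro and Wei (see~\cite{AS}), rounding
with alteration as in~\cite{BKNS}, and pessimistic estimators~\cite{Rag}. As
in~\cite{LOS,GL}, the square root comes from the Cauchy--Schwarz inequality. We
must also show that overflows caused by three or more bids cost only a
lower-order term.

\begin{proof}
Let $x$ be the solution, assume $V>0$, and ignore bids with $x_b=0$. Let $p^*$
be the highest price. Put $\eta=1/\lceil2n^{1/10}\rceil\le1/2$. By
\eqref{eq:below}, $\eta^{-5}=O(\rho)$.

\emph{Preparing the bids.}
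Raise every request $q(b,j)>(1-\eta)k_j$ to $k_j$, and call such a request
\emph{whole}. From now on $q$ denotes the raised requests. An allocation for
them is an allocation for the original ones. The vector $y=(1-\eta)x$ satisfies
\eqref{eq:lp} for the raised requests. The \emph{mass} of a set of bids is the
sum of its $y_b$, and the mass of a pair $(b,b')$ is $y_by_{b'}$.

Call commodity $j$ \emph{large} if $k_j>\eta^{-4}$, and \emph{small} otherwise.
By \eqref{eq:below} there are at most
$\max(2\rho,2\eta^4\rho^2)=O(\eta^4\rho^2)$ large ones. For large $j$, let
$\alpha_j\le1$ be the mass of the bids with a whole request for $j$. For small
$j$, let $\alpha_j=1/2$. Compute a set $S$ with $\phi(\alpha,S)\le\rho$, and
then remove the small commodities from it. Removing $h$ of them raises $\phi$ by
at most $\sqrt{h\eta^{-4}}-h/2\le\eta^{-4}/2$. Hence
\begin{equation}
\label{eq:aG}
a+\sqrt G\le(1+O(\eta))\rho,\qquad\text{where }
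a=\sum_{j\in S}\alpha_j,\quad
G=\sum_{j\notin S}4\gamma_j\alpha_j(1-\alpha_j).
\end{equation}
Delete all bids with a whole request for a commodity of $S$. Sums over bids now
run over those that remain. Their fractional value is
\begin{equation}
\label{eq:Vprime}
V'=\sum_bp(b)y_b\ge(1-\eta)V-ap^* .
\end{equation}

\emph{Conflicts between two bids.}
Say that $b'$ is a \emph{rival} of $b$ if they have the same bidder, or if
$q(b,j)+q(b',j)>k_j$ for some $j$. In particular $b$ is its own rival. Let $d_b$
be the mass of the rivals of $b$, and $d'_b$ the mass of those of the second
kind. Thus $d_b\le1+d'_b$.

Consider the ordered pairs with $q(b,j)+q(b',j)>k_j$. For small $j$ their mass
is at most $\gamma_j$, by Lemma~\ref{le:pairs}. For large $j$, the pairs with
exactly one whole request have mass at most
$2\alpha_jk_j(1-\alpha_j)\le4\gamma_j\alpha_j(1-\alpha_j)$, and there are none
if $j\in S$. In the other pairs both requests exceed $\eta k_j$, so these pairs
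have mass at most $\eta^{-2}$. Summing over $j$,
\begin{equation}
\label{eq:d}
\sum_by_bd'_b\le G+O(\eta^2\rho^2).
\end{equation}

\emph{A random allocation.}
Let $X=2m$, so that $\sum_by_b\le X/2$. Make $X$ independent draws
$b_1,\dots,b_X$. Each equals $b$ with probability $y_b/X$, and is otherwise a
blank that requests nothing. For a given $s\ge0$ write
\[
Y_j=\sum_{i\le s}q(b_i,j),\qquad
Q_j=\sum_{\substack{i,i'\le s\\ i\ne i'}}q(b_i,j)q(b_{i'},j)
=\sum_{i\le s}q(b_i,j)\bigl(Y_j-q(b_i,j)\bigr).
\]
Let $\mathcal N_{b,s}$ be the event that no rival of $b$ is among the first $s$
draws. Accept $b=b_{s+1}$ if $\mathcal N_{b,s}$ holds and $Y_j+q(b,j)\le k_j$
for all $j$ with $q(b,j)>0$. The accepted bids belong to distinct bidders. They
respect the supply of $j$, as the test of the last accepted bid requesting $j$
shows. So they form an allocation.

\emph{Conflicts among three or more bids.}
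Compute a set $J$ minimizing $\phi((\frac12,\dots,\frac12),J)$. The minimum is
at most $\rho$, so $|J|\le2\rho$ and $\sum_{j\notin J}k_j\le2\rho^2$. Define
\[
Z_{b,s,j}=
\begin{cases}
4Q_j/(\eta k_j^2)&\text{if }0<q(b,j)\le\eta k_j/2,\\
Q_j/(\eta k_j)&\text{if }\eta k_j/2<q(b,j)<k_j\text{ and }j\notin J,\\
Y_j/(\eta k_j)&\text{if }\eta k_j/2<q(b,j)<k_j\text{ and }j\in J,\\
0&\text{otherwise,}
\end{cases}
\qquad Z_{b,s}=\sum_jZ_{b,s,j}.
\]
We claim that $Z_{b,s,j}\ge1$ whenever $\mathcal N_{b,s}$ holds, $q(b,j)>0$ and
$Y_j+q(b,j)>k_j$. Since no earlier draw is a rival, each has
$q(b_i,j)\le k_j-q(b,j)<Y_j$. So no earlier request for $j$ is whole. Nor is the
request of $b$, for that would force $Y_j=0$. All these requests are therefore
at most $(1-\eta)k_j$. It follows that $Y_j>\eta k_j$, which settles the third
case. By integrality $Y_j-q(b_i,j)\ge1$, so $Q_j\ge Y_j$, which settles the
second. In the first case $Y_j>(1-\eta/2)k_j$, so $Y_j-q(b_i,j)>\eta k_j/2$ and
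$Q_j\ge\eta k_j^2/4$. The claim is proved.

Conditioned on $\mathcal N_{b,s}$, the first $s$ draws are still independent,
and each equals $b'$ with probability at most $2y_{b'}/X$. With $\tau=s/X$, the
conditional expectations of $Y_j$ and $Q_j$ are thus at most $2\tau k_j$ and
$4\tau^2k_j^2$. If $\tau\le\eta^4$, the conditional expectation of $Z_{b,s,j}$
in the three cases is at most, respectively,
\[
16\eta^3\tau\le8\eta^2q(b,j)\,\tau,\qquad
4\eta^3k_j\tau\le8\eta^2q(b,j)\,\tau,\qquad
\frac{2\tau}\eta\le\frac{4q(b,j)}{\eta^2k_j}\,\tau .
\]
Define $e_b=e_0+e'_b$, where
\[
e_0=\eta^{-4}+16\eta^3|J|,\qquad
e'_b=8\eta^2\sum_{j\notin J}q(b,j)+\frac4{\eta^2}\sum_{j\in J}\frac{q(b,j)}{k_j}.
\]
If $s\le X/e_b$, then $\tau\le\eta^4$ and so
$\E[Z_{b,s}\mid\mathcal N_{b,s}]\le se_b/X$. Moreover,
\begin{equation}
\label{eq:e}
e_0=O(\eta\rho),\qquad
\sum_by_be'_b\le16\eta^2\rho^2+8\eta^{-2}\rho=O(\eta^2\rho^2).
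\end{equation}

\emph{The estimator.}
By the claim, for every outcome of the draws the accepted bids have value at
least
\[
\Psi=\sum_b\ \sum_{0\le s\le X/e_b}
p(b)\,\one[b_{s+1}=b]\,\one[\mathcal N_{b,s}]\,(1-Z_{b,s}).
\]
Fix $b$ and write $\delta=d_b/X$, $\zeta=e_b/X$, $u_s=(1-\delta)^s$ and
$v_s=\max(0,1-s\zeta)$. Let sums over $s$ run from $0$ to
$\lfloor1/\zeta\rfloor$. The expected contribution of $b$ to $\Psi$ is at least
$(p(b)y_b/X)\sum u_sv_s$. Both sequences are nonincreasing and the $v_s$ have
average at least $1/2$, so Chebyshev's sum inequality gives
$\sum u_s\le2\sum u_sv_s$. Telescoping,
\[
1=\sum(u_sv_s-u_{s+1}v_{s+1})\le\delta\sum u_sv_s+\zeta\sum u_s
\le(\delta+2\zeta)\sum u_sv_s .
\]
We conclude that
\begin{equation}
\label{eq:psi}
\E\Psi\ge\sum_b\frac{p(b)y_b}{d_b+2e_b}.
\end{equation}

After expanding $Y_j$ and $Q_j$, the variable $\Psi$ is a linear combination of
polynomially many products $\prod_i\one[b_i\in A_i]$, with explicit sets $A_i$
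and rational coefficients. Its expectation given the first few draws can thus be
computed exactly in polynomial time. The algorithm fixes the draws one by one,
each time maximizing this conditional expectation. The accepted bids then have
value at least $\E\Psi$. It returns them or a single bid of price $p^*$,
whichever is better.

\emph{The ratio.}
Let $C=1+2e_0$, $P=\sum_by_b(d'_b+2e'_b)$ and $R=C+\sqrt P$. By \eqref{eq:aG},
\eqref{eq:d} and \eqref{eq:e}, we have $a+R\le(1+O(\eta))\rho$. It is therefore
enough to reach the value $U=(1-\eta)V/(a+R)$. If $p^*\ge U$, the single bid
does so. Otherwise \eqref{eq:Vprime} gives $V'\ge RU\ge Rp^*$. By \eqref{eq:psi}
and the Cauchy--Schwarz inequality,
\[
\E\Psi\ge\frac{V'^2}{\sum_bp(b)y_b(d_b+2e_b)}
\ge\frac{V'^2}{CV'+p^*P}\ge\frac{V'}{C+P/R}\ge\frac{V'}R\ge U.\qedhere
\]
\end{proof}

We now combine Theorems~\ref{th:gap}, \ref{th:comm} and~\ref{th:alg} with
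Section~\ref{sec:lp}. Under the hypothesis of the second part below,
$n\ge\sqrt k$, so $n$ grows with $k$.

\begin{corollary}
\label{co:optimal}
\leavevmode
\begin{enumerate}
\item As $n\to\infty$, uniformly over all supply vectors, the integrality gap of
\eqref{eq:lp} is $(1+o(1))\rho$, for single-minded bidders as well as for
bidders with many bids. This ratio is achieved in deterministic polynomial time
when the bids are listed explicitly, and with polynomial communication for
general valuations.
\item As $k\to\infty$ with $\max_jk_j\le\sqrt k/2^{(\log\log k)^2}$, the best
ratio attainable for general valuations with polynomial communication is
\[
(1+o(1))\sqrt{\sum_j\frac{k_j^2}{2k_j-1}} .
\]
\end{enumerate}
\end{corollary}

Since $\gamma(B)\le2B/3$ for $B\ge2$, the ratio $\sqrt k$ is improved by at
least a constant factor whenever $n$ is large and a constant fraction of the
units belong to commodities with more than one unit. This is consistent with the
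lower bound of~\cite{GL} for greedy rankings, because our choice of the next bid
depends on all the bids.

\section{Practical considerations}
\label{sec:pract}
At a node of a branch-and-bound search, discard the exhausted commodities and
the bids that can no longer be added. What remains is an auction of the same
kind. Corollary~\ref{co:optimal} describes how loose the bound \eqref{eq:lp} can
be there, and Theorem~\ref{th:alg} turns its solution into a candidate
allocation. Our error terms vanish slowly and we have run no experiments, so we
make no claim about auctions of moderate size. With single-minded bidders one
can also run the greedy algorithm of~\cite{GL} and keep the better result.

The order of magnitude $O(\rho)$ can be derived from known tools. Take the set
$J$ from the proof of Theorem~\ref{th:alg}. An allocation has at most $2\rho$
bids that request more than $\rho$ commodities outside $J$. Every other bid
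appears in $O(\rho)$ constraints, so~\cite{BKNS} applies to these bids. Our
contribution is the asymptotically exact value.

For explicitly listed bids, constants can also be traded for time. With single
units, enumerating all sets of $c$ bids leads to the ratio
$O(\sqrt{k/c})$~\cite{Hall,LMS}. We therefore do not claim that our constant is
optimal among all polynomial-time algorithms for explicit lists. By
Theorem~\ref{th:gap}, no such trade is possible for guarantees measured against
\eqref{eq:lp}. By Theorem~\ref{th:comm}, under its condition on the supplies,
none is possible for general valuations with polynomial communication.

\section{Conclusions and open questions}
For auctions with many commodities, we replaced the ratio $\sqrt k$ by
$(1+o(1))\rho$, removed the restriction to single-minded bidders, and showed
that no rounding of \eqref{eq:lp} does asymptotically better for any supply
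vector. The following questions remain:
\begin{itemize}
\item What is the best ratio with polynomial communication when some supplies
are close to $\sqrt k$ or larger? Theorem~\ref{th:comm} does not cover this case.
\item How large is the second-order term of the integrality gap?
\item Can the ratio $(1+o(1))\rho$ be reached without solving a linear program?
\end{itemize}

\end{document}
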